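\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\bn}{{\bm{n}}}
\newcommand{\ts}{{\widetilde{\bm{s}}}}
\newcommand{\tv}{{\widetilde{\bm{v}}}}

\title{A short proof of well-posedness for minimal-energy drift
reconstruction by orthogonal projection of the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Chen, Das, Guo and Zhong:
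among the velocity fields satisfying the score-based stationary Fokker--Planck
(FP) equation, exactly one has least $L^2$ norm, and it is a locally Lipschitz
function of the score $\bs$. The constraint is an orthogonality relation, so
the minimizer is an orthogonal projection of $D\bs$, where $D$ is the diffusion
coefficient. One integration by parts controls how the projection varies with
$\bs$. The proof uses no Lagrange multiplier, elliptic boundary value problem
or implicit function theorem. It also removes the hypothesis
$|\bs|^2+\nabla\cdot\bs\ge0$, replaces $W^{1,\infty}$ by $L^\infty$, and gives
an explicit constant. If the no-flux boundary condition is added to the
constraint, the minimizer is $D\bs$ itself.
\end{abstract}

\section{Introduction}

When a dynamical system is observed without time labels, its drift has to be
inferred from its invariant measure. This was formulated as an inverse problem
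for a stationary PDE in \cite{YNNMP,BMY}. For a diffusion, the PDE is the FP
equation, which imposes one scalar condition on the $d$ components of the drift
and in general does not determine it \cite{LL}. Uniqueness can be restored by
structural assumptions, such as the graph conditions of \cite{SD}, or by a
selection rule.

In this paper, we study the rule proposed by Chen, Das, Guo and Zhong
\cite{CDGZ}. They write the FP equation in terms of the score $\bs$ of the
invariant density and select the solution of least $L^2$ norm. Their main
theorem \cite[Theorem~3.1]{CDGZ} states that, under a sign condition, this
solution is unique and stable under perturbations of $\bs$.

Their argument, the only one we know of, has three steps. First, weak
compactness and strict convexity give a unique minimizer. Second, the minimizer
is written as $\nabla\lambda-\lambda\bs$, and an elliptic problem for the
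multiplier $\lambda$ is solved by the Lax--Milgram theorem, using the sign
condition and the Poincar\'e inequality. Third, the implicit function theorem
in Banach spaces controls the dependence of $\lambda$ on $\bs$. The second step
brings in a no-flux boundary condition that is absent from the statement and
from the first step. Since this condition can change the minimizer, we prove
the theorem both with and without it.

Our proof keeps two observations from \cite{CDGZ}: the field $D\bs$ is feasible,
and the expression $\nabla\lambda-\lambda\bs$ is dual to the constraint. Instead
of solving for $\lambda$, we project $D\bs$ onto the closure of the fields of
this form. The tools are classical. The projection follows Weyl's method
\cite{Weyl}. Our comparison of two projections is the standard one from the
theory of gaps between subspaces \cite{Kato} and of perturbed least squares
problems \cite{Wedin,Stewart}. The inequality it requires comes from an
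exponential weight, as in the simplest Carleman estimates \cite{Hormander}.
We prove both estimates in full, so the only theorem we quote in the proof is
the existence of orthogonal projections onto closed subspaces of a Hilbert
space.

Section~\ref{sec:back} recalls the problem and the theorem of \cite{CDGZ}.
Section~\ref{sec:method} reformulates the constraint and states our version of
the theorem. Section~\ref{sec:ex} works out two examples, and
Section~\ref{sec:con} concludes. The proof is in Appendix~\ref{sec:app}.

\section{Background}\label{sec:back}

Throughout, $\Omega\subset\real^d$ is a bounded Lipschitz domain with diameter
$\ell$ and outward normal $\bn$, and $D>0$ is a constant. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and
$\|\cdot\|_{\mathrm{op}}$ for the operator norm on $L^2(\Omega;\real^d)$. The
essential supremum of the Euclidean length $|\bs|$ is denoted by
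$\|\bs\|_\infty$.

\subsection{Invariant measures and the score-based Fokker--Planck equation}

An invariant density $\rho$ of the diffusion
$\rd X_t=\bv(X_t)\,\rd t+\sqrt{2D}\,\rd W_t$ satisfies
$\nabla\cdot(\rho\bv)=D\Delta\rho$. If $\rho$ is smooth and positive, division
by $\rho$ gives an equation involving only $\bv$ and the score
$\bs=\nabla\log\rho$:
\begin{equation}\label{eq:fp}
\bs\cdot\bv+\nabla\cdot\bv=Dq_\bs\quad\text{in }\Omega,
\qquad q_\bs:=|\bs|^2+\nabla\cdot\bs .
\end{equation}
Reflection at the boundary corresponds to the no-flux condition
\begin{equation}\label{eq:bc}
(\bv-D\bs)\cdot\bn=0\quad\text{on }\partial\Omega .
\end{equation}
A score estimated from data need not be a gradient, so from now on $\bs$ is an
arbitrary bounded measurable vector field.

\subsection{Minimal-energy reconstruction}

The problem posed in \cite[(3.5)]{CDGZ} is
\begin{equation}\label{eq:prob}
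\text{minimize }\|\bv\|^2\quad\text{subject to \eqref{eq:fp}}.
\end{equation}
We take $\bv\in L^2(\Omega;\real^d)$ and read \eqref{eq:fp} in the sense of
distributions. For $\bs\in W^{1,\infty}$, the equation forces
$\nabla\cdot\bv\in L^2$, so the feasible set is exactly the subset of
$H(\mathrm{div};\Omega)$ used in \cite{CDGZ}. For a field
$\bw\in H(\mathrm{div};\Omega)$, the condition $\bw\cdot\bn=0$ has its usual
weak meaning:
\begin{equation}\label{eq:trace}
(\bw,\nabla\varphi)+(\nabla\cdot\bw,\varphi)=0
\quad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
The result to be proved is the following.

\begin{theorem}[{\cite[Theorem~3.1]{CDGZ}}]\label{thm:old}
Let $\bs\in W^{1,\infty}(\Omega;\real^d)$ satisfy $q_\bs\ge0$ almost everywhere.
Then \eqref{eq:prob} has exactly one minimizer $\bv^*$. There are also a
$W^{1,\infty}$-neighborhood $U$ of $\bs$ and a constant $C>0$ such that the
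minimizer $\tv^*$ associated with any $\ts\in U$ obeys
$\|\bv^*-\tv^*\|\le C\|\bs-\ts\|_{W^{1,\infty}}$.
\end{theorem}

\section{Minimal-energy reconstruction by orthogonal projection}
\label{sec:method}

\subsection{Problem reformulation and proof overview}

In terms of $\bw=\bv-D\bs$, equation \eqref{eq:fp} is homogeneous:
\begin{equation}\label{eq:hom}
\nabla\cdot\bw+\bs\cdot\bw=0 .
\end{equation}
In particular, $\bw\in H(\mathrm{div};\Omega)$ whenever $\bv$ is feasible, so
\eqref{eq:bc} makes sense for every bounded $\bs$. Define
\[
G_\bs\varphi=\nabla\varphi-\varphi\,\bs,\qquad
R_\bs=\overline{\{G_\bs\varphi:\varphi\in C_c^\infty(\Omega)\}}
\subset L^2(\Omega;\real^d),
\]
and let $P_\bs$ be the orthogonal projection onto $R_\bs$. By the definition of
the distributional divergence, \eqref{eq:hom} says that $(\bw,G_\bs\varphi)=0$
for all $\varphi\in C_c^\infty(\Omega)$. Therefore
\begin{equation}\label{eq:key}
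\bv\text{ satisfies \eqref{eq:fp}}
\quad\Longleftrightarrow\quad P_\bs\bv=DP_\bs\bs .
\end{equation}
The constraint thus fixes the component of $\bv$ in $R_\bs$, and the minimizer
is obtained by setting the other component to zero. For stability, we use that
$G_\bs\varphi-G_\ts\varphi=\varphi\,(\ts-\bs)$ contains no derivatives, so that
it suffices to bound $\|\varphi\|$ by $\|G_\bs\varphi\|$.

\subsection{Well-posedness for bounded scores}

\begin{theorem}[Well-posedness of \eqref{eq:prob}]\label{thm:main}
Let $\bs,\ts\in L^\infty(\Omega;\real^d)$ with
$\|\bs\|_\infty,\|\ts\|_\infty\le M$, and put $K=\ell e^{M\ell+1}$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:prob} has the unique minimizer
$\bv^*=DP_\bs\bs$. If $\tv^*$ is the minimizer for $\ts$, then
\begin{equation}\label{eq:lip}
\|\bv^*-\tv^*\|\le D\,|\Omega|^{1/2}(1+2KM)\,\|\bs-\ts\|_\infty .
\end{equation}
\item[(ii)] With \eqref{eq:bc} added to the constraint, the unique minimizer is
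$\bv^*=D\bs$. Hence $\|\bv^*-\tv^*\|=D\|\bs-\ts\|$, and \eqref{eq:lip} holds in
this case too.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:old} follows, with or without \eqref{eq:bc}, by taking
\[
U=\{\ts\in W^{1,\infty}(\Omega;\real^d):\|\ts-\bs\|_\infty<1\},
\qquad M=\|\bs\|_\infty+1 .
\]

\begin{rem}\label{rem:sign}
Theorem~\ref{thm:main} assumes nothing about $q_\bs$. It therefore also covers
the extension in \cite[Remark~3.1]{CDGZ}, which requires
$\|q_\bs^-\|_\infty<C_P^{-2}$, where $q_\bs^-$ is the negative part of $q_\bs$
and $C_P$ is the Poincar\'e constant for functions of mean zero. For the score
of a smooth positive density, $q_\bs=\Delta\rho/\rho$. By the strong maximum
principle, the condition $q_\bs\ge0$ excludes every nonconstant such density
that attains its maximum inside $\Omega$.
\end{rem}

\begin{rem}
For $\bs=\nabla\log\rho$, the splitting $\bv=D\bs+\bw$ with
$\nabla\cdot(\rho\bw)=0$ is the familiar decomposition of a drift into
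reversible and irreversible parts \cite{HHS}. It is well known that gradient
fields minimize the \emph{weighted} energy $\int|\bv|^2\rho\,\rd\bx$ under a
constraint of this type \cite[Chapter~8]{AGS}; see \cite{KTV} for a recent use
in score matching. Part (ii) concerns the unweighted energy and does not
require $\bs$ to be a gradient.
\end{rem}

\section{Examples}\label{sec:ex}

The two examples below can be solved by hand. Neither is used in the proof.

\begin{example}[\textbf{Constant score on an interval}]
Let $\Omega=(0,1)$ and $\rho\propto e^x$, so that $s=1$ and $q_s=1$.
\end{example}

The solutions of \eqref{eq:fp} are $v=D+ce^{-x}$ with $c\in\real$. Minimizing
over $c$ gives
\[
v^*(x)=D\Big(1-\frac{2e^{1-x}}{1+e}\Big),
\]
whereas \eqref{eq:bc} forces $v=D$. The two versions of the problem thus have
different minimizers, even under the hypotheses of Theorem~\ref{thm:old}.

The example also shows that the multiplier step in \cite[Lemma~A.3]{CDGZ} needs
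a correction. There $\lambda\in H^1(\Omega)$ has mean zero and solves
$(\nabla\lambda,\nabla\varphi)+(q_\bs\lambda,\varphi)=-D(q_\bs,\varphi)$ for all
$\varphi\in H^1(\Omega)$ of mean zero. Here the right-hand side vanishes, so
$\lambda=0$, and the resulting field $\lambda'-\lambda s=0$ is not feasible.
By Theorem~\ref{thm:main}, the conclusion of that lemma is nevertheless true.

\begin{example}[\textbf{Rotating Ornstein--Uhlenbeck process}]\label{ex:ou}
Let $\Omega=\{|\bx|<2\}\subset\real^2$ and $\rho\propto e^{-|\bx|^2/2}$, so that
$\bs=-\bx$ and $q_\bs=|\bx|^2-2$.
\end{example}

Testing the Poincar\'e inequality with $x_1$ gives $C_P\ge1$, while
$\|q_\bs^-\|_\infty=2$. Both conditions in Remark~\ref{rem:sign} therefore fail,
but Theorem~\ref{thm:main} applies. The function $\varphi=e^{2-|\bx|^2/2}-1$
belongs to $H_0^1(\Omega)$ and satisfies $G_\bs\varphi=\bs$. Hence
$\bs\in R_\bs$, and both versions of the problem have the minimizer $-D\bx$.
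On the other hand, every drift $-D\bx+\omega(-x_2,x_1)$ with $\omega\in\real$
satisfies \eqref{eq:fp} and \eqref{eq:bc}. The minimal-energy rule discards the
rotation.

\section{Conclusion}\label{sec:con}

We have proved the well-posedness theorem of \cite{CDGZ} for all bounded scores
by identifying the minimizer. It is $DP_\bs\bs$ for the problem as stated, and
$D\bs$ under the no-flux condition. The stability estimate concerns this
selected field, which may differ from the drift that generated the data, as in
Example~\ref{ex:ou}.

Score matching controls a mean-square error rather than a uniform one. Part (ii)
of Theorem~\ref{thm:main} already gives stability in $L^2$. We leave for future
work the question of whether part (i) admits a Lipschitz bound in that norm for
uniformly bounded scores.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{sec:app}

Let $\bs$, $\ts$, $M$ and $K$ be as in the theorem. Section~\ref{sub:pre} proves
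the one inequality we need, and Section~\ref{sub:wp} deduces the theorem from
it.

\subsection{Preliminaries}\label{sub:pre}

\begin{lemma}[Lower bound for $G_\bs$]\label{lem:lower}
For every $\varphi\in C_c^\infty(\Omega)$, we have
$\|\varphi\|\le K\|G_\bs\varphi\|$.
\end{lemma}

\begin{proof}
Translate so that $0\le x_1\le\ell$ on $\Omega$. Put $k=M+1/\ell$ and
$\psi=e^{-kx_1}\varphi$. The first component of $G_\bs\varphi$ satisfies
\[
e^{-kx_1}(\partial_1\varphi-s_1\varphi)=\partial_1\psi+(k-s_1)\psi .
\]
Take the inner product with $\psi$. Since $(\partial_1\psi,\psi)=0$,
$k-s_1\ge1/\ell$ and $e^{-kx_1}\le1$, we obtain
$\|\psi\|^2/\ell\le\|G_\bs\varphi\|\,\|\psi\|$. Hence
$\|\varphi\|\le e^{k\ell}\|\psi\|\le\ell e^{M\ell+1}\|G_\bs\varphi\|$.
\end{proof}

\subsection{Well-posedness of the minimal-energy problem}\label{sub:wp}

\begin{lemma}[Continuity of the map $\bs\mapsto P_\bs$]\label{lem:proj}
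We have $\|P_\bs-P_\ts\|_{\mathrm{op}}\le2K\|\bs-\ts\|_\infty$.
\end{lemma}

\begin{proof}
Put $\delta=K\|\bs-\ts\|_\infty$ and let $\varphi\in C_c^\infty(\Omega)$. Since
$I-P_\ts$ annihilates $G_\ts\varphi$, Lemma~\ref{lem:lower} gives
\[
\|(I-P_\ts)G_\bs\varphi\|\le\|G_\bs\varphi-G_\ts\varphi\|
=\|\varphi\,(\ts-\bs)\|\le\delta\,\|G_\bs\varphi\| .
\]
The fields $G_\bs\varphi$ are dense in $R_\bs$, so
$\|(I-P_\ts)P_\bs\|_{\mathrm{op}}\le\delta$. Exchanging $\bs$ and $\ts$ and
taking the adjoint gives $\|P_\ts(I-P_\bs)\|_{\mathrm{op}}\le\delta$. The claim
follows from the identity
\[
P_\bs-P_\ts=(I-P_\ts)P_\bs-P_\ts(I-P_\bs). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By \eqref{eq:key}, the field $\bv^*=DP_\bs\bs$ is feasible, and every
feasible $\bv$ has $P_\bs\bv=\bv^*$. Thus
$\|\bv\|^2=\|\bv^*\|^2+\|\bv-\bv^*\|^2$, and $\bv^*$ is the unique minimizer.
The same holds for $\ts$, so by Lemma~\ref{lem:proj},
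\[
\|\bv^*-\tv^*\|=D\,\|(P_\bs-P_\ts)\bs+P_\ts(\bs-\ts)\|
\le 2DK\|\bs-\ts\|_\infty\|\bs\|+D\|\bs-\ts\| .
\]
Since $\|\cdot\|\le|\Omega|^{1/2}\|\cdot\|_\infty$, this gives \eqref{eq:lip}.

(ii) The field $D\bs$ satisfies \eqref{eq:fp} and \eqref{eq:bc}. Suppose that
$\bv=D\bs+\bw$ does too. By \eqref{eq:hom}, and by \eqref{eq:trace} with
$\varphi=1$,
\[
(\bs,\bw)=-\int_\Omega\nabla\cdot\bw\,\rd\bx=0 .
\]
Thus $\|\bv\|^2=\|D\bs\|^2+\|\bw\|^2$, and $D\bs$ is the unique minimizer.
\end{proof}

\end{document}
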